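# A short proof of the complexity thresholds for $k$-stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of $n$ agents is $k$-stable if no matching gives $k$ or more of them a better partner. We give a simpler proof of the complexity classification of Aziz, Csáji and Cseh. For fixed rational $c\in(0,1)$, deciding whether a $cn$-stable matching exists is NP-complete in the house allocation model, in the marriage model if $c\le\frac12$, and in the roommates model if $c<\frac23$. Such a matching always exists in the marriage model if $c>\frac12$, and in the roommates model if $c>\frac56$. The hardness proofs are short reductions from vertex cover, and the existence proofs use only the Gale–Shapley theorem. The original statement also includes hardness at $c=\frac23$ for roommates. The original proof does not reach this value, and neither does ours.

## 1 Introduction

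In a matching market, agents rank their possible partners, and a proposed matching is open to objection if many agents could do better at once. Aziz, Csáji and Cseh (2023) asked when such objections can be avoided, and showed that the answer depends on the type of market. We reprove their main result by simpler means.

**Input types.** In the *house allocation model*, agents are matched to objects, which have no preferences. In the *marriage model*, men are matched to women, and both sides have preferences. In the *roommates model*, any two agents may form a pair.

**Optimality condition.** A matching is *$k$-stable* if no other matching is strictly better for at least $k$ agents. Agents who become worse off are not counted.

**Structure of the paper and techniques.** Section 2 discusses earlier work, and Section 3 states the theorem. Section 4 treats house allocation, where the original reduction needs only streamlining. Section 5 contains the two main simplifications.

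- A single four-agent block replaces the set and element gadgets of the two-sided reduction. The resulting instance has threshold exactly $\frac n2$.
- Two runs of the Gale–Shapley algorithm replace the theory of stable partitions in the $\frac56$ bound.

Section 6 lists what remains open.

## 2 Related work

### 2.1 Majority stability and $k$-stability

Thakur (2021) introduced majority stability, which is the case $k=\frac{n+1}2$. The general notion and the classification are due to Aziz, Csáji and Cseh (2023), cited below as ACC. We compare with their arXiv version of July 2023 and use its numbering. They reduce from exact cover by 3-sets. Their two-sided construction has ten agents for each set, ten for each element, and sixteen kinds of preference list.

We use none of their results as a black box, but we keep several of their ideas:

- verification by weighted matching;
- the use of stable matchings in the marriage model;
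- padding and completing instances, with essentially the same pads as ours;
- the agents with one-entry lists in the house allocation reduction.

Theorem 15 of ACC states hardness for $c\le\frac12$ in the marriage model and for $c\le\frac23$ in the roommates model. Its proof starts from a ratio $\frac kn$ near $\frac4{15}$ and adds components whose ratio is exactly $\frac12$ or $\frac23$, so it reaches neither endpoint. Our construction supplies the endpoint $\frac12$. For roommates, the concluding section of ACC itself claims hardness only for $c<\frac23$ and conjectures polynomial solvability at $\frac23$. The range $c<\frac23$ is the one we prove.

### 2.2 Stable matchings

Two agents *block* a matching if each prefers the other to their current situation. A matching without blocking pairs is *stable*. We need the following classical result (Gale and Shapley, 1962; see Gusfield and Irving, 1989, for incomplete lists).

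**Gale–Shapley theorem.** *Every marriage instance with strict, possibly incomplete lists has a stable matching that each man weakly prefers to every other stable matching. This man-optimal matching can be found in linear time.*

ACC derive the $\frac56$ bound from the stable partitions of Tan (1991). We instead make two copies of each agent and apply the theorem above. Doubling is a known device (see, e.g., Dean and Munshi, 2010), and here it plays the role of the first phase of the algorithm of Irving (1985). Our proof bounds the number of agents who lie in blocking pairs. The complexity of minimizing that number was studied by Chen et al. (2018).

## 3 Preliminaries

### 3.1 Input

An instance has $n$ agents. Each agent $i$ ranks its acceptable partners by $\succ_i$, and prefers all of them to being unmatched, written $\emptyset$. Acceptability between agents is mutual. Lists may be complete or incomplete, and may be strict or contain ties.

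We write $M(i)$ for the partner of $i$ in a matching $M$, and say that $i$ *holds* $M(i)$. A matching is *full* if it matches every agent.

### 3.2 Optimality

Given $M$, agent $i$ *gains* in a matching $M'$ if $M'(i)\succ_i M(i)$. Let $\gamma(M)$ be the largest number of agents who gain in a single matching $M'$. For an instance $I$, let $\gamma(I)=\min_M\gamma(M)$.

Thus $M$ is $k$-stable if and only if $\gamma(M)<k$, and majority stable if and only if $\gamma(M)\le\frac n2$. Clearly, $\gamma$ is additive over disjoint unions of instances.

**Example 1 (three pads).**

1. A *pair* consists of two agents who accept each other, or of one agent and one acceptable object. Here $\gamma=0$, attained by a full matching.
2. The *queue* $Q_s$ has $s$ agents, all with the list $o_1\succ\dots\succ o_{s-1}$. Given $M$, order the agents from best off to worst off. The $(i+1)$-st agent prefers $o_i$ to what it holds. As there are only $s-1$ objects, $\gamma=s-1$.
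3. The *twin triangles* are two directed triangles of agents, each agent ranking its successor first and its predecessor second. One further edge joins the triangles and is ranked last by both its ends. In any matching, each triangle has an agent who is not matched inside it. This agent and its predecessor both gain by pairing up, so $\gamma\ge4$. The full matching gives two agents their first choice, so it attains $\gamma=4$.

### 3.3 Our problems and contribution

The problems $c$-HA, $c$-SM and $c$-SR ask whether a given house allocation, marriage or roommates instance has a $cn$-stable matching. The prefix MAJ asks for a majority stable matching instead. The problem MAX-MAJ-SMI asks whether a marriage instance with strict, possibly incomplete lists has a maximum size matching that is majority stable.

The constant $c\in(0,1)$ is fixed. For NP-completeness we assume that $\lceil cn\rceil$ can be computed in time polynomial in $n$, as it can for every rational $c$.

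**Main Theorem.** *Statements 1–3 hold for complete and for incomplete lists, with or without ties.*

1. *$c$-HA is NP-complete for every $c$, and so is MAJ-HA.*
2. *$c$-SM is NP-complete for $c\le\frac12$, even with sides of equal size. Every marriage instance has a majority stable matching, and hence a $cn$-stable one for $c>\frac12$. It can be found in linear time.*
3. *$c$-SR is NP-complete for $c<\frac23$, and so is MAJ-SR. For $c>\frac56$, a $cn$-stable matching always exists and can be found in linear time.*
4. *MAX-MAJ-SMI is NP-complete, even with sides of equal size.*

Apart from the value $c=\frac23$ discussed above, this covers Table 2 of ACC and their Theorems 4–7 and 13–15. We do not treat their supplementary results on dichotomous and single-tie lists.

All our reductions produce strict lists, so their hardness carries over to the variants that allow ties. They start from VERTEX COVER (Karp, 1972), in the following form. Given a graph $H=(V,E)$ and an integer $1\le t\le|V|$, decide whether the minimum size $\tau$ of a vertex cover satisfies $\tau<t$.

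### 3.4 Scaling and completing instances

**Lemma 2.** *Let $I$ have $n$ agents, let $K$ be an integer, and put $\delta=K-cn$. Let $J$ be a fixed instance with $s$ agents, and put $\sigma=\gamma(J)-cs$. Suppose that one of the following holds:*

- *$0\le\delta<1$;*
- *$\delta<0$ and $0<\sigma\le1$;*
- *$\delta\ge1$ and $-1\le\sigma<0$.*

*Then adding $O(|\delta|+1)$ copies of $J$ yields an instance $I'$, with $n'$ agents, that has a $cn'$-stable matching if and only if $I$ has a $K$-stable one. The same holds for majority stability of $I'$, with $c=\frac12$ and $\delta=K-\frac{n+1}2$.*

*Proof.* With each copy, increase $K$ by $\gamma(J)$. This preserves the answer and changes $\delta$ by $\sigma$. Steps of length at most 1 cannot jump over $[0,1)$, so stop when $\delta$ lies in this interval. Then $K=\lceil cn'\rceil$, or $K=\lceil\frac{n'+1}2\rceil$ in the majority case. Since $\gamma$ is an integer, the claim follows. ∎

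**Lemma 3.** *Appending new entries to the ends of the lists does not decrease $\gamma(I)$, and does not change $\gamma(M)$ for a full matching $M$ of $I$. In particular, if $I$ has either a full $k$-stable matching or no $k$-stable matching, then completing its lists does not change the answer.*

*Proof.* Let $M^+$ be a matching of the extended instance, and let $M$ consist of its original pairs. An agent who prefers an original entry to its situation in $M$ also prefers that entry to its situation in $M^+$. Hence $\gamma(M^+)\ge\gamma(M)$. If $M$ is full, nobody prefers an appended entry to their partner, so the new pairs create no gains. ∎

## 4 The house allocation model

### 4.1 Verification

**Observation 4.** *Given $M$, the value $\gamma(M)$ can be computed in polynomial time, even with ties.*

*Proof.* Weight each acceptable pair by the number of its agents who prefer it to their situation in $M$. Then $\gamma(M)$ is the maximum weight of a matching, which is computable in polynomial time in any graph (Edmonds, 1965). ∎

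The existence problems are therefore in NP.

### 4.2 Existence

**Theorem 5.** *MAJ-HA and, for every $c\in(0,1)$, $c$-HA are NP-complete, both for complete and for incomplete lists. For MAJ-HA and for $c<\frac23$, incomplete lists of length at most two suffice.*

*Proof.* Given $(H,t)$, let the objects be the edges and vertices of $H$. For each object $x$, create an agent $f_x$ who accepts only $x$. For each edge $e$ and each end $v$ of $e$, create an agent $(e,v)$ with list $e\succ v$. Call this instance $I$.

**Claim.** $\gamma(I)=|E|+\tau$.

*Proof of the claim.* Let $C$ be a minimum vertex cover. Give each vertex $v$ to $f_v$. Write each edge as $e=uv$ with $v\in C$, and give it to $(e,u)$. An agent can now gain only by receiving an object in $E\cup C$, so $\gamma(I)\le|E|+\tau$.

Conversely, let $M$ be any matching. Three agents rank an edge $e$ first, and at least two of them do not hold it. Of these two, choose one of the form $(e,v)$ and call it the *loser* of $e$. Give $e$ to the other.

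The second choices of the losers form a vertex cover $C$. For each $v\in C$, take a loser whose second choice is $v$. This loser and $f_v$ can each hold only $v$ or nothing, so one of them is unmatched. Give $v$ to that agent. In total, $|E|+|C|\ge|E|+\tau$ distinct agents gain. ∎

Thus $I$ has a $K$-stable matching for $K=|E|+t$ if and only if $\tau<t$. Apply Lemma 2. If $\delta\ge1$, use pairs, for which $\sigma=-c$. If $\delta<0$, use $Q_s$, where $s$ is the least integer with $(1-c)s>1$. Then $\sigma=(1-c)s-1\in(0,1]$. For $c<\frac23$, and so also in the majority case, we have $s\le3$, and all lists have length at most two.

To obtain complete lists, first append a new private object to each agent's list. Extend an optimal matching by giving each unmatched agent its private object. The result is full, and every agent prefers the same objects to its assignment as before. By Lemma 3, $\gamma$ is unchanged, and it stays unchanged when we complete the lists. ∎

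## 5 The marriage and roommates models

### 5.1 Verification

The proof of Observation 4 applies verbatim to these models, with weights in $\{0,1,2\}$. Whether a matching has maximum size can also be checked in polynomial time. Hence all problems in this section are in NP.

### 5.2 Existence

We begin with the positive results. In both proofs we break ties arbitrarily, which can only increase $\gamma(M)$.

**Theorem 6.** *In every roommates instance, a matching $M$ with $\gamma(M)\le\frac56n$ can be found in linear time.*

*Proof.* We construct $M$ together with a set $A$ of at least $\frac n3$ agents, none of whom lies in a blocking pair. This suffices. In any matching $M'$, each member of $A$ either does not gain or has a partner who does not gain. An agent who does not gain accounts for at most two members of $A$, so at least $\frac n6$ agents do not gain.

*First run.* Replace each agent $i$ by a man $i^+$ and a woman $i^-$. Each of them ranks the copies on the other side according to $\succ_i$. Take the man-optimal stable matching. If it contains $i^+j^-$, write $f(i)=j$ and $b(j)=i$. All other values of $f$ and $b$ are $\emptyset$. Stability says that

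$$j\succ_i f(i)\quad\Longrightarrow\quad b(j)\succ_j i. \tag{1}$$

Exchanging the signs gives another stable matching, in which $i^+$ holds $b(i)^-$, or nobody if $b(i)=\emptyset$. By man-optimality,

$$f(i)\succeq_i b(i). \tag{2}$$

The pairs $\{i,f(i)\}$ with $f(i)\ne\emptyset$ form a graph of maximum degree at most two on the agents. Let $A$ be a maximal independent set of this graph. Then $|A|\ge\frac n3$, and $f(a)\notin A$ for all $a\in A$.

*Second run.* Keep only the acceptable pairs $aj$ with $a\in A$, $j\notin A$ and $j\succeq_a f(a)$. They form a marriage instance. Let $M$ be a stable matching of it. We claim that

$$M(a)\succeq_a f(a)\qquad\text{for all }a\in A. \tag{3}$$

This is trivial if $f(a)=\emptyset$, so let $f(a)=j$. Any other neighbor $a'$ of $j$ in the marriage instance has $j\succ_{a'}f(a')$, so (1) gives $a=b(j)\succ_j a'$. Hence $j$ ranks $a$ first in this instance, and stability forces $a$ to be matched. This proves (3).

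Now suppose that $a\in A$ prefers $j$ to $M(a)$. By (3), $j\succ_a f(a)$. If $j\notin A$, then $aj$ belongs to the marriage instance, so it does not block $M$. If $j\in A$, then (3), (2) and (1) give

$$M(j)\succeq_j f(j)\succeq_j b(j)\succ_j a,$$

and again $aj$ does not block $M$. ∎

**Theorem 7.** *In every marriage instance, a matching $M$ with $\gamma(M)\le\frac n2$ can be found in linear time.*

*Proof.* Let $M$ be stable. In each pair of any other matching, at most one agent gains. ∎

We turn to hardness.

**Theorem 8.** *The following problems are NP-complete:*

1. *$c$-SM for $c\le\frac12$, even with sides of equal size;*
2. *$c$-SR for $c<\frac23$, and MAJ-SR;*
3. *MAX-MAJ-SMI, even with sides of equal size.*

*The first two statements hold both for complete and for incomplete lists.*

*Proof.* Given $(H,t)$, put $h=|E|+|V|$. For each $x\in E\cup V$, create a *block* with men $a_x,b_x$ and women $p_x,q_x$. For $i=1,\dots,t$, create a *couple* with a man $d_i$ and a woman $r_i$. The resulting instance $I$ has $n=4h+2t$ agents.

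In the lists below, $e=uv$ ranges over the edges, with the ends in a fixed order, and $w$ ranges over the vertices. Brackets are ordered arbitrarily. On a woman's list, $[\,\cdots]$ stands for all the other men who list her.

| Man | List | Woman | List |
|---|---|---|---|
| $d_i$ | $[\,p_e: e\in E\,]\succ r_i$ | $r_i$ | $d_i\succ[\,\cdots]$ |
| $a_e$ | $p_e\succ p_u\succ q_e$ | $p_x$ | $a_x\succ[\,\cdots]\succ b_x$ |
| $b_e$ | $p_e\succ p_v\succ q_e$ | $q_x$ | $a_x\succ b_x$ |
| $a_w,\ b_w$ | $p_w\succ[\,r_1,\dots,r_t\,]\succ q_w$ | | |

The idea is that each block always supplies two gains. Each further gain needs a route from a couple, through an edge block and a vertex block, back to a couple. A small vertex cover lets us limit the number of disjoint routes.

**Claim 1.** *If $\tau<t$, then $I$ has a full matching $M$ with $\gamma(M)<\frac n2$.*

*Proof of the claim.* Let $C$ be a minimum vertex cover. Match each couple, and match $a_wp_w$ and $b_wq_w$ for each vertex $w$. In each edge block, give $q_e$ to a man whose second choice is $p_w$ for some $w\in C$, and give $p_e$ to the other man.

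Each $r_i$ has her first choice, and so does the partner of each $a_x$. Hence at most $h$ women gain in any matching. Each $a_w$ has his first choice, so at most $|V|$ men of the vertex blocks gain. Any other man can gain only by receiving a woman $p_x$ with $x\in E\cup C$. Altogether,

$$\gamma(M)\le h+|V|+|E|+\tau<2h+t=\tfrac n2. \qquad ∎$$

**Claim 2.** *If $\tau\ge t$, then every matching $M$ of $I$ has $\gamma(M)\ge\frac n2$.*

*Proof of the claim.* Define the *loser* $\ell_x$ of block $x$ to be $a_x$ if $M(p_x)=b_x$, and $b_x$ otherwise. He does not hold his first choice $p_x$. A *suitor* of block $x$ is either $\ell_x$, or a man $z$ outside the block with $p_x\succeq_z M(z)$. Given any suitor $z$, we obtain two gains as follows.

| $M(p_x)$ | New pairs | Agents who gain |
|---|---|---|
| $a_x$ | $zp_x,\ a_xq_x$ | $z,\ q_x$ |
| $b_x$ | $zp_x$ | $z,\ p_x$ |
| anyone else, or $\emptyset$ | $a_xp_x$ | $a_x,\ p_x$ |

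In the first two rows $z$ does not hold $p_x$, so he strictly prefers her. The other gains hold because $a_x$ is the first choice of $q_x$, $b_x$ is the last choice of $p_x$, and $a_x$ and $p_x$ rank each other first. Apart from $z$, the new pairs use only agents of the block other than $\ell_x$. So if the blocks are assigned distinct suitors, each a loser or some $d_i$, then all new pairs are disjoint and $2h$ agents gain. It remains to assign the suitors so that each couple yields one more gain.

The second choice of each edge loser $\ell_e$ is $p_w$ for an end $w$ of $e$. These ends form a vertex cover. Since $\tau\ge t$, there are distinct vertices $w_1,\dots,w_t$ and distinct edges $e_1,\dots,e_t$ such that $p_{w_i}$ is the second choice of $\ell_{e_i}$.

Call couple $i$ *intact* if $d_ir_i\in M$, and *broken* otherwise. A loser can hold $r_j$ only if couple $j$ is broken. So the number of losers $\ell_{w_i}$ who hold one of $r_1,\dots,r_t$ is at most the number of broken couples. Renumber the pairs $(w_i,e_i)$ so that $\ell_{w_i}$ holds none of these women whenever couple $i$ is intact.

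- If couple $i$ is broken, pair $d_i$ with $r_i$. Then $r_i$ gains.
- If couple $i$ is intact, assign $d_i$ to block $e_i$ and $\ell_{e_i}$ to block $w_i$. Both are suitors, because $d_i$ holds his last choice and $\ell_{e_i}$ does not hold his first. Pair $\ell_{w_i}$ with $r_i$. He gains, because he holds $q_{w_i}$ or nobody.

Assign to every remaining block its own loser. No agent is used twice, and $2h+t=\frac n2$ agents gain. ∎

The two claims settle $c=\frac12$. The three statements now follow by padding.

1. Apply Lemma 2 with $K=\frac n2$, so that $\delta=(\frac12-c)n\ge0$. Use pairs, for which $\sigma=-2c\in[-1,0)$. The sides remain equal.
2. For $c\le\frac12$, regard the same instance as a roommates instance. For $\frac12<c<\frac23$ and for majority stability, take $K=\frac n2$ again. Now $\delta<0$, and twin triangles have $\sigma=4-6c\in(0,1]$, so Lemma 2 applies.
3. Add to $I$ a path $z_1\dots z_6$ in which $z_2,z_3$ rank each other first, as do $z_4,z_5$. Its only full matching is $\{z_1z_2,z_3z_4,z_5z_6\}$, which has $\gamma=4$. The maximum size matchings of the union are thus the full matchings $M$ of $I$, extended by these three pairs. Such a matching is majority stable if and only if $\gamma(M)+4\le\frac{n+6}2$, that is, $\gamma(M)<\frac n2$. By the claims, one exists if and only if $\tau<t$.

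In the first two cases the pads have full optimal matchings. By Claim 1, every yes-instance therefore has a full solution, and Lemma 3 lets us complete the lists. ∎

Theorems 5–8 together prove the Main Theorem.

## 6 Conclusion and open questions

The classification follows from two reductions from vertex cover and the Gale–Shapley theorem. The two-sided reduction also establishes the boundary case $c=\frac12$ in the marriage model.

We leave the roommates model open for $\frac23\le c\le\frac56$. The proof of Theorem 6 suggests one way to narrow this range. It finds a third of the agents who lie in no blocking pair, but concludes only that half as many fail to gain. The loss arises when members of $A$ envy one another. Can $A$ and $M$ be chosen so that this loss is smaller?
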